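# Clusterpath Beyond Norms: Sharp No-Split Theorems for Convex and Non-Convex Fusion Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Hocking, Joulin, Bach and Vert proved that the $\ell_1$ clusterpath with identity weights never splits a cluster. We extend this theorem to fusion penalties that need be neither norms nor convex, including MCP, SCAD and the truncated Lasso. In every dimension, the clustering of each global minimizer at level $\lambda$ lies between the levels $\Lambda(\lambda)$ and $\lambda$ of the convex clusterpath, for an explicit function $\Lambda$ that cannot be improved. There is also always a split-free path of local minimizers. Under mild regularity, we determine all radial penalties whose global path never splits, and show that they all produce the same tree.

## 1. Introduction

Clustering by fusion penalties gives each observation its own centroid and charges for differences between centroids. The solutions form a tree only if centroids that have fused stay fused as the charge grows. Theorem 1 of Hocking et al. (2011) guarantees this for the $\ell_1$ norm with identity weights.

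That theorem has been extended in several ways. Bach (2011) proved it in one dimension for submodular penalties that depend only on cardinality. Chiquet et al. (2017) treated $\ell_q$ norms with identity weights, and distance-decreasing weights in one dimension. Jiang et al. (2020) and Dunlap & Mourrat (2021) developed the underlying description of the $\ell_2$ clusters. Chi & Steinerberger (2019) recovered a prescribed tree from weights with well-separated scales.

All of these results concern convex, positively homogeneous penalties. To reduce shrinkage between distant clusters, the norm is often replaced by the truncated Lasso (Pan et al., 2013), MCP (Marchetti & Zhou, 2014) or SCAD (Ma & Huang, 2017). The minimizers can then jump, and subgradient conditions no longer certify optimality. We know of no earlier no-split theorem in this setting. The main contribution of this paper is such a theorem, together with a matching construction of splits.

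### 1.1. Motivation by undoing the convex relaxation

For data $X\in\mathbb R^{n\times p}$ and $\lambda\ge0$, consider

$$
\min_{\alpha\in\mathbb R^{n\times p}} f_\lambda(\alpha)=\frac12\|\alpha-X\|_F^2+\frac\lambda n\sum_{i<j}h(\alpha_i-\alpha_j). \tag{1}
$$

The factor $1/n$ only rescales $\lambda$. Hocking et al. start from the combinatorial penalty $h(z)=1_{z\ne0}$ and relax it to a norm. Concave penalties lie between these two choices.

Unless stated otherwise, $h:\mathbb R^p\to[0,\infty)$ is even, continuous, and zero only at the origin. We write $|\cdot|$ for the Euclidean norm, and $P(\alpha)$ for the partition of $\{1,\dots,n\}$ into clusters of equal rows of $\alpha$. The relation $P\preceq P'$ means that each block of $P$ lies in a block of $P'$. A path $\alpha(\lambda)$ *contains no splits* if $P(\alpha(\lambda))\preceq P(\alpha(\lambda'))$ whenever $\lambda<\lambda'$.

A point $\alpha$ is *stationary* if $\liminf_{\varepsilon\downarrow0}[f_\lambda(\alpha+\varepsilon u)-f_\lambda(\alpha)]/\varepsilon\ge0$ for all $u$. Every local minimizer is stationary.

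### 1.2. The geometry of a fusion penalty

We call $h$ *admissible* if it has a conical tip at the origin and no convex ridge elsewhere:

* **(A1)** $h(z)=N(z)+o(|z|)$ as $z\to0$, for a norm $N$ that is differentiable away from $0$.
* **(A2)** For each $z\ne0$ there is a vector $G(z)$ such that $h(z+u)\le h(z)+\langle G(z),u\rangle+o(|u|)$ as $u\to0$.

For example, $h(z)=g(\|z\|_q)$ is admissible if $1<q<\infty$, $g'(0+)=1$, and $g$ is concave or differentiable.

The norm $N$ is itself admissible. For $h=N$, problem (1) has a unique minimizer. We denote its partition by $Q(\lambda)$ and call $Q$ the *convex clusterpath*.

The results depend on $h$ through two quantities:

$$
\Lambda(\lambda)=\inf_{z\ne0}\frac{\lambda h(z)+\frac12|z|^2}{N(z)},\qquad
\lambda^*=\inf_{z:\,h(z)<N(z)}\frac{|z|^2}{2\,(N(z)-h(z))}, \tag{2}
$$

with $\lambda^*=\infty$ if $h\ge N$. For $p=1$, $\Lambda$ is the threshold level of scalar penalized least squares (Zhang & Zhang, 2012).

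Letting $z\to0$ shows that $\Lambda(\lambda)\le\lambda$, and equality holds exactly when $\lambda\le\lambda^*$. The function $\Lambda$ is nondecreasing and concave, hence continuous on $(0,\infty)$. It tends to infinity, because $h/N$ has a positive lower bound on bounded sets. These facts do not use (A2).

Section 2 proves the no-split theorems and their converses. Section 3 applies the method to Gaussian weights. Section 4 evaluates (2) for the standard penalties and gives an explicit split.

## 2. Optimality and cluster splits

### 2.1. Clusters of stationary points are cohesive

Let $C\subseteq\{1,\dots,n\}$. A family $(Y_i)_{i\in C}$ with mean $\bar Y_C$ is *$\mu$-cohesive* if

$$
\sum_{i\in C}\langle Y_i-\bar Y_C,u_i\rangle\le\frac\mu n\sum_{i<j\in C}N(u_i-u_j)\quad\text{for all }(u_i)_{i\in C}. \tag{3}
$$

We call $C$ itself $\mu$-cohesive when $(X_i)_{i\in C}$ is. This is the dual form of the multiplier condition of Chiquet et al. (2017) and Jiang et al. (2020), and the name is from Dunlap & Mourrat (2021). The first-order argument used for norms carries over.

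**Lemma 1.** *If $h$ is admissible, every cluster of a stationary point of $f_\lambda$ is $\lambda$-cohesive.*

*Proof.* Let $C$ be a cluster with centroid $\alpha_C$. Both sides of (3) are unchanged by a common shift of the $u_i$, so assume $\sum_{i\in C}u_i=0$. Set $u_j=0$ outside $C$. By (A1) and (A2), $[f_\lambda(\alpha+\varepsilon u)-f_\lambda(\alpha)]/\varepsilon$ is at most

$$
\sum_{i\in C}\langle\alpha_C-X_i,u_i\rangle+\frac\lambda n\sum_{j\notin C}\Big\langle G(\alpha_C-\alpha_j),\sum_{i\in C}u_i\Big\rangle+\frac\lambda n\sum_{i<j\in C}N(u_i-u_j)+o(1).
$$

The middle term vanishes, and the first equals $-\sum_{i\in C}\langle X_i-\bar X_C,u_i\rangle$. Stationarity gives (3). □

### 2.2. A random collapse replaces convexity

For a convex penalty, one can compare $\alpha$ with the configuration in which a block is moved to its mean. Without convexity this may raise the penalty between blocks. We instead move each block to a random member, which preserves that penalty in expectation. This step is in the spirit of the symmetrization of Zykov (1949). We then recenter all the points, and the gain from recentering is what makes the final bound sharp.

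Let $P$ be a partition, and let $V_P$ be the subspace of configurations that are constant on its blocks. Given $\alpha$, draw $J_C$ uniformly from each block $C$, independently, and put

$$
S=\sum_{C\in P}|C|\,(\alpha_{J_C}-\bar\alpha_C),\qquad \tilde\alpha_i=\alpha_{J_C}-\frac Sn\quad(i\in C).
$$

For each outcome, $\alpha\mapsto\tilde\alpha$ is a linear map into $V_P$ that fixes $V_P$. Write $z_{ij}=\alpha_i-\alpha_j$.

**Lemma 2.** *For any even function $h$ with $h(0)=0$,*

$$
f_\lambda(\alpha)-\mathbb E f_\lambda(\tilde\alpha)=\sum_{C\in P}\Big\{\frac1n\sum_{i<j\in C}\big[\lambda h(z_{ij})+\tfrac12|z_{ij}|^2\big]-\sum_{i\in C}\langle X_i-\bar X_C,\alpha_i\rangle\Big\}. \tag{4}
$$

*In particular, if all blocks of $P$ are $\mu$-cohesive, then*

$$
f_\lambda(\alpha)-\mathbb E f_\lambda(\tilde\alpha)\ge\frac1n\sum_{C\in P}\sum_{i<j\in C}\big[\lambda h(z_{ij})+\tfrac12|z_{ij}|^2-\mu N(z_{ij})\big]. \tag{5}
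$$

*Proof.* The penalty inside each block vanishes at $\tilde\alpha$. For distinct blocks $C$ and $D$, independence gives

$$
\mathbb E\big[|C||D|\,h(\alpha_{J_C}-\alpha_{J_D})\big]=\sum_{i\in C,\,j\in D}h(z_{ij}).
$$

This accounts for the terms in $h$.

For the loss, put $\beta_i=\alpha_{J_C}$ for $i\in C$. Expanding the squares gives

$$
\mathbb E\,\tfrac12\|\beta-X\|_F^2=\tfrac12\|\alpha-X\|_F^2+\sum_{C\in P}\sum_{i\in C}\langle X_i-\bar X_C,\alpha_i\rangle .
$$

We have $\sum_i(\beta_i-X_i)=R+S$, where $R=\sum_i(\alpha_i-X_i)$ is not random. Subtracting $S/n$ from every row therefore changes the loss by $-\langle S,R+S\rangle/n+|S|^2/(2n)$. Since $\mathbb ES=0$, the expected change is $-\mathbb E|S|^2/(2n)$. By independence,

$$
\mathbb E|S|^2=\sum_{C\in P}|C|\sum_{i\in C}|\alpha_i-\bar\alpha_C|^2=\sum_{C\in P}\sum_{i<j\in C}|z_{ij}|^2 .
$$

This proves (4). Taking $u=\alpha$ in (3) gives (5). □

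### 2.3. The global path lies between two levels of the convex clusterpath

We first turn (5) into a criterion for fusion.

**Lemma 3.** *Suppose that $\mu N(z)<\lambda h(z)+\frac12|z|^2$ for all $z\ne0$. Then every $\mu$-cohesive set is fused in every global minimizer of $f_\lambda$.*

*Proof.* Apply (5) to the partition consisting of the given set and singletons. At a global minimizer the left side is at most $0$. The right side is positive unless the set is fused. □

By (2), the hypothesis holds if $\mu<\Lambda(\lambda)$. It also holds if $\mu\le\lambda<\lambda^*$, and it always holds if $\mu=0$.

**Theorem 1.** *Let $h$ be admissible, and let $\alpha$ be any global minimizer of $f_\lambda$, for any $n$, $p$ and $X$.*

1. *For every $0\le\mu<\Lambda(\lambda)$,*
$$Q(\mu)\preceq P(\alpha)\preceq Q(\lambda).$$
2. *If $\lambda<\lambda^*$, then $P(\alpha)=Q(\lambda)$. The global path contains no splits on $[0,\lambda^*)$.*
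3. *If $\mu<\Lambda(\lambda)$, then every cluster of every stationary point of $f_\mu$ is fused in $\alpha$.*

*Proof.* First apply Lemmas 1 and 3 to the penalty $N$. They show that the blocks of $Q(\mu)$ are $\mu$-cohesive, and that each $\mu$-cohesive set lies in a block of $Q(\lambda)$ whenever $\mu\le\lambda$. In particular $Q$ contains no splits.

By Lemma 1 the clusters of $\alpha$ are $\lambda$-cohesive, so $P(\alpha)\preceq Q(\lambda)$. Lemma 3, applied to $h$ and the blocks of $Q(\mu)$, gives $Q(\mu)\preceq P(\alpha)$ for $\mu<\Lambda(\lambda)$. It gives the same for $\mu=\lambda$ when $\lambda<\lambda^*$. This proves parts 1 and 2. Part 3 is Lemma 1 followed by Lemma 3. □

For a coordinatewise penalty $h(z)=\sum_kg(|z_k|)$, problem (1) separates into $p$ scalar problems, and $P(\alpha)$ is the common refinement of their partitions. If the scalar penalty is admissible, Theorem 1 therefore holds with $Q$ the $\ell_1$ clusterpath and with $\Lambda$ and $\lambda^*$ computed for $p=1$.

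The choice $g(t)=t$ recovers Theorem 1 of Hocking et al. The choice $h=\|\cdot\|_q$ with $1<q<\infty$ recovers the identity-weight theorem of Chiquet et al. for those norms.

### 2.4. A path of local minimizers contains no splits

Path algorithms are simpler if they merge clusters permanently and never test for splits. The next theorem shows that this preserves local optimality for all $\lambda$, however far the objective is from convex.

**Theorem 2.** *Let $h$ be admissible.*

1. *Let $P$ have $\mu$-cohesive blocks, and let $\alpha^*$ be a local minimizer of $f_\lambda$ on $V_P$. If $\lambda\ge\mu$, then $\alpha^*$ is stationary on $\mathbb R^{n\times p}$. If $\lambda>\mu$, it is a local minimizer on $\mathbb R^{n\times p}$.*
2. *For every $X$ there is a path of local minimizers $\alpha(\lambda)$, $\lambda\ge0$, possibly discontinuous, that starts at $X$, ends in one cluster, and contains no splits.*

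*Proof.* If $\alpha$ is close to $\alpha^*$, then every outcome $\tilde\alpha$ is a point of $V_P$ close to $\alpha^*$. Hence $\mathbb Ef_\lambda(\tilde\alpha)\ge f_\lambda(\alpha^*)$. Inside a block, $z_{ij}=O(\|\alpha-\alpha^*\|_F)$. By (5) and (A1),

$$
f_\lambda(\alpha)-f_\lambda(\alpha^*)\ge\frac1n\sum_{C\in P}\sum_{i<j\in C}\big[(\lambda-\mu)N(z_{ij})+o(|z_{ij}|)\big].
$$

Both claims of part 1 follow.

For part 2, put $\lambda_0=0$, $\alpha(0)=X$ and $P_0=P(X)$. Suppose that $P_k$ has at least two blocks, all $\lambda_k$-cohesive. Let $I$ be the set of $\lambda\ge\lambda_k$ at which some global minimizer of $f_\lambda$ on $V_{P_k}$ has a partition strictly coarser than $P_k$.

The set $I$ is closed. Indeed, the minimizers are uniformly bounded, $f$ is jointly continuous, and the configurations with a strictly coarser partition form a finite union of subspaces.

The set $I$ is also nonempty. The full index set is $\mu$-cohesive for some finite $\mu$, and $\Lambda\to\infty$. So for large $\lambda$, Lemma 3 shows that the unrestricted minimizer has a single cluster, and it then lies in $V_{P_k}$.

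Let $\lambda_{k+1}=\min I$. Choose a corresponding minimizer with strictly coarser partition $P_{k+1}$. It is stationary by part 1, so its clusters are $\lambda_{k+1}$-cohesive by Lemma 1.

For $\lambda\in(\lambda_k,\lambda_{k+1}]$, an interval that may be empty, let $\alpha(\lambda)$ minimize $f_\lambda$ on $V_{P_k}$, using the chosen minimizer at the right endpoint. These points are local minimizers by part 1. Their partition is $P_k$ inside the interval and $P_{k+1}$ at its end.

After at most $n-1$ steps one block remains. From then on we place every centroid at the mean of the data, which is a local minimizer by part 1. □

### 2.5. The threshold $\Lambda$ cannot be improved

Our counterexamples consist of two points and one heavy cluster. Write $\varphi_\lambda(u;x)=\frac12|u-x|^2+\lambda h(u)$.

**Lemma 4.** *Let $X_3=\dots=X_n=0$, with $n\ge3$. Every global minimizer of $f_\lambda$ has $\alpha_3=\dots=\alpha_n$, and $(u,v)=(\alpha_1-\alpha_3,\alpha_2-\alpha_3)$ minimizes*

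$$
\Phi_\lambda(u,v)=(n-2)\big[\varphi_\lambda(u;X_1)+\varphi_\lambda(v;X_2)\big]+\varphi_\lambda(u-v;X_1-X_2). \tag{6}
$$

*Admissibility is not required.*

*Proof.* The set $\{3,\dots,n\}$ is $0$-cohesive, so it is fused by Lemma 3. With $r_i=\alpha_i-X_i$,

$$
n\sum_i|r_i|^2=\sum_{i<j}|r_i-r_j|^2+\Big|\sum_ir_i\Big|^2 .
$$

A common translation of the centroids removes the last term and changes nothing else. What remains of $nf_\lambda$ is (6). □

Theorem 1 forbids a split between $\lambda$ and $\lambda'$ when $\lambda<\Lambda(\lambda')$. We now produce splits when the inequality is reversed.

**Theorem 3.** *Let $h$ be admissible and fix $\lambda>0$. Let $\lambda'>\lambda$ satisfy $\Lambda(\lambda')<\lambda$.*

1. *For every $n\ge3$ there are data for which some local minimizer of $f_\lambda$ fuses points 1 and 2, while every global minimizer of $f_{\lambda'}$ separates them.*
2. *For all but countably many such $\lambda'$, and all sufficiently large $n$, every global minimizer of $f_\lambda$ for these data fuses points 1 and 2.*

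*Proof.* Fix a countable dense set $\mathcal S$ of nonzero vectors in the dual unit ball of $N$, so that $N(z)=\sup_{s\in\mathcal S}\langle s,z\rangle$. Put

$$
\tau_s(\lambda')=\inf_{z:\,\langle s,z\rangle>0}\frac{\lambda'h(z)+\frac12|z|^2}{\langle s,z\rangle}.
$$

Since $\Lambda(\lambda')<\lambda$, some $s\in\mathcal S$ has $\tau:=\tau_s(\lambda')<\lambda$.

The ratio tends to infinity as $|z|\to\infty$, and as $z$ approaches a nonzero point of $s^\perp$. Its lower limit at $0$ is at least $\lambda'>\tau$. So the infimum is attained at some $z^*\ne0$, and $\tau>0$. For $x=\tau s$, both $0$ and $z^*$ then minimize $\varphi_{\lambda'}(\cdot\,;x)$.

Choose $\nu\in(\tau,\lambda)$ and take

$$
X_1=x+\frac\nu ns,\qquad X_2=x-\frac\nu ns,\qquad X_3=\dots=X_n=0 .
$$

At any level $\kappa$, expanding (6) gives, up to an additive constant,

$$
\begin{aligned}
\Phi_\kappa(u,v)&=(n-2)\big[\varphi_\kappa(u;x)+\varphi_\kappa(v;x)\big]+\psi_\kappa(u-v),\\
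\psi_\kappa(z)&=\kappa h(z)+\tfrac12|z|^2-\nu\langle s,z\rangle .
\end{aligned} \tag{7}
$$

*Separation at $\lambda'$.* The pair $(z^*,0)$ minimizes the bracket in (7), and

$$\psi_{\lambda'}(z^*)=(\tau-\nu)\langle s,z^*\rangle<0=\psi_{\lambda'}(0).$$

It is therefore strictly better than every pair $(u,u)$.

*Local fusion at $\lambda$.* Both blocks of $P=\{\{1,2\},\{3,\dots,n\}\}$ are $\nu$-cohesive. By Theorem 2, a minimizer of $f_\lambda$ on $V_P$ is a local minimizer on the whole space. This proves part 1.

*Global fusion at $\lambda$.* Let $Z$ be the compact set of minimizers of $\varphi_\lambda(\cdot\,;x)$. The function

$$\theta\mapsto\min_z\big[\lambda h(z)+\tfrac12|z|^2-\theta\langle s,z\rangle\big]$$

is concave, and $-\langle s,z\rangle$ is a supergradient at $\theta=\tau$ for every $z\in Z$. Hence $\langle s,\cdot\rangle$ is constant on $Z$ unless $\tau$ lies in a countable set depending only on $s$ and $\lambda$.

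The function $\tau_s$ is strictly increasing on $\{\lambda'>\lambda:\tau_s(\lambda')<\lambda\}$, because there its infimum is attained at a point where $h>0$. As $\mathcal S$ is countable, only countably many $\lambda'$ are exceptional. Assume that $\lambda'$ is not one of them.

The set $W=\{\psi_\lambda>0\}\cup\{0\}$ contains a neighborhood of $0$, by (A1) and $\nu<\lambda$, so it is open. It contains $Z-Z$, on which $\langle s,\cdot\rangle$ vanishes. By coercivity, on the closed set $\{(u,v):u-v\notin W\}$ the bracket in (7) at $\kappa=\lambda$ exceeds its minimum by at least some $c>0$.

The function $\psi_\lambda$ is bounded below, and neither it nor $c$ depends on $n$. Compare with a pair $(z,z)$, where $z\in Z$. For large $n$, every minimizer of $\Phi_\lambda$ has $u-v\in W$ and $\psi_\lambda(u-v)\le0$. Thus $u=v$. □

The proof of part 2 also covers $h(z)=1_{z\ne0}$ and $h(z)=|z|^q$ with $0<q<1$. Take $s$ to be a fixed unit vector and $\nu$ any number above $\tau$. Lower semicontinuity replaces continuity, and $h(z)/|z|\to\infty$ at the origin replaces both uses of (A1). For these penalties, splits occur between any $\lambda>0$ and all but countably many $\lambda'>\lambda$. In particular, no delay makes the penalized combinatorial problem hierarchical.

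### 2.6. All split-free radial penalties give the same tree

We now drop (A2) and show that, for radial penalties, the absence of splits forces it.

**Theorem 4.** *Let $h(z)=g(|z|)$ on $\mathbb R^p$, $p\ge1$. Suppose that $g$ is continuous and nondecreasing, has finite one-sided derivatives everywhere, and satisfies $g(0)=0$ and $g'(0+)=1$. The following are equivalent.*

1. *For every data set, some path of global minimizers contains no splits.*
2. *For all $t>0$, we have $g(t)\ge t$ and $g'(t+)\le g'(t-)$.*
3. *For every data set and every $\lambda$, every global minimizer has the partition $Q(\lambda)$ of the $\ell_2$ clusterpath.*

*Proof.* The inequalities $g'(t+)\le g'(t-)$ imply (A2), with $G(z)=g'(|z|+)\,z/|z|$. So statement 2 makes $h$ admissible with $\lambda^*=\infty$, and Theorem 1 gives statement 3. Statement 3 implies statement 1 because $Q$ contains no splits.

Suppose that statement 2 fails. If the derivative inequalities hold, then $h$ is admissible and $\lambda^*<\infty$. The set of pairs with $\Lambda(\lambda')<\lambda<\lambda'$ is then open and nonempty, and Theorem 3 contradicts statement 1.

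Otherwise $g'(t_0-)<g'(t_0+)$ for some $t_0>0$. We use collinear data. Projecting centroids onto the line of the data lowers the loss and does not raise the penalty, so we may assume $p=1$.

Choose $g'(t_0-)<s_1<s_2<g'(t_0+)$. In Lemma 4 take $X_k=t_0+\lambda s_k$ for $k=1,2$. Then

$$
\varphi_\lambda(u;X_k)-\varphi_\lambda(t_0;X_k)=\tfrac12(u-t_0)^2+\lambda\big[g(|u|)-g(t_0)-s_k(u-t_0)\big].
$$

On a fixed neighborhood of $t_0$, the bracket is at least a positive multiple of $|u-t_0|$. Everywhere, it is at least $-g(t_0)-s_k|u-t_0|$. We can therefore fix $\lambda>0$ so small that the whole expression is at least $c|u-t_0|$ for all $u$, for some $c>0$.

The last term of (6) is at least its value at $u=v$ minus $|X_1-X_2|\,|u-v|$. Once $(n-2)c>|X_1-X_2|$, the unique minimizer of $\Phi_\lambda$ is $(t_0,t_0)$. So points 1 and 2 are fused at $\lambda$.

For $x>0$, zero minimizes $\varphi_\kappa(\cdot\,;x)$ exactly when $x\le\Lambda(\kappa)$, and it is the only minimizer when $x<\Lambda(\kappa)$. Hence $\Lambda(\lambda)<X_1$. Since $\Lambda$ is continuous and unbounded, there is $\lambda'>\lambda$ with $X_1<\Lambda(\lambda')<X_2$.

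At this level, $\varphi_{\lambda'}(\cdot\,;X_1)$ and $\varphi_{\lambda'}(\cdot\,;X_2)$ have disjoint compact sets of minimizers. As $n\to\infty$, the minimizers of (6) approach the product of these sets. For large $n$, every global minimizer at $\lambda'$ thus separates points 1 and 2, contradicting statement 1. □

Convexity of $g$ is neither necessary nor sufficient. The non-convex penalty $t+t^2/(1+t^2)$ never splits. The convex penalty $\max(t,2t-1)$ does split.

## 3. The Gaussian clusterpath: two ways to evaluate the weights

Hocking et al. conjectured that there are no splits for

$$
f^w_\lambda(\alpha)=\frac12\|\alpha-X\|_F^2+\frac\lambda n\sum_{i<j}w_{ij}|\alpha_i-\alpha_j|
$$

with $w_{ij}=\exp(-\gamma|X_i-X_j|^2)$. We do not decide that conjecture, but our method proves two related statements. In this section $N=|\cdot|$.

First, evaluate the weights at the centroids instead of the data.

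**Corollary 1.** *For every $X$ and $\gamma\ge0$ there is a path without splits, from $X$ to a single cluster, such that each $\alpha(\lambda)$ minimizes $f^w_\lambda$ for the weights $w_{ij}=\exp(-\gamma|\alpha_i(\lambda)-\alpha_j(\lambda)|^2)$.*

*Proof.* Apply Theorem 2 to $h(z)=\int_0^{|z|}e^{-\gamma t^2}dt$. At $\alpha(\lambda)$, the function $f_\lambda$ has the same directional derivatives as $f^w_\lambda$ with these weights held fixed. The latter is convex, so stationarity implies optimality. □

Second, with weights evaluated at the data, the path again lies between two levels of $Q$. The bounds do not depend on $n$ or $p$.

**Theorem 5.** *Let $w_{ij}=k(|X_i-X_j|)$, where $k:[0,\infty)\to[0,1]$ is $L$-Lipschitz and $k(0)=1$. If $\alpha$ minimizes $f_\lambda^w$ and $L\lambda<1$, then*

$$
Q\Big(\frac{\lambda}{1+2L\lambda}\Big)\preceq P(\alpha)\preceq Q\Big(\lambda\,\frac{1+L\lambda}{1-L\lambda}\Big).
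$$

*The left relation holds for all $\lambda$.*

*Proof.* We use three standard consequences of (3).

* A $\mu$-cohesive family has diameter at most $2\mu|C|/n$. To see this, take $u$ supported on one index.
* A family of diameter at most $\mu|C|/n$ is $\mu$-cohesive, since the left side of (3) equals $|C|^{-1}\sum_{i<j}\langle Y_i-Y_j,u_i-u_j\rangle$.
* The sum of a $\mu_1$-cohesive and a $\mu_2$-cohesive family is $(\mu_1+\mu_2)$-cohesive.

Below, $\Delta$ is the diameter of $(X_i)_{i\in C}$.

For the right relation, let $C$ be a cluster of $\alpha$, and put

$$D_i=\frac\lambda n\sum_{l\notin C}w_{il}\frac{\alpha_C-\alpha_l}{|\alpha_C-\alpha_l|}\qquad(i\in C).$$

The calculation in Lemma 1, with $w_{ij}\le1$, shows that $(X_i-D_i)_{i\in C}$ is $\lambda$-cohesive. The family $(D_i)$ has diameter at most $L\lambda\Delta$, so $(1-L\lambda)\Delta\le2\lambda|C|/n$.

It follows that $(D_i)$ is $2L\lambda^2/(1-L\lambda)$-cohesive. Hence $C$ is $\lambda(1+L\lambda)/(1-L\lambda)$-cohesive, and Lemma 3 with $h=N$ gives the relation.

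For the left relation, let $C$ be a block of $Q(\mu)$, where $\mu=\lambda/(1+2L\lambda)$. Collapse $C$ alone, as in Lemma 2. Identity (4) holds for $f^w_\lambda$ with $w_{ij}|z_{ij}|$ in place of $h(z_{ij})$, and with the additional term

$$
\frac{\lambda}{n|C|}\sum_{l\notin C}\ \sum_{i<j\in C}(w_{il}-w_{jl})\big(|z_{il}|-|z_{jl}|\big)
$$

on the right. Each product in this sum is at least $-L\Delta|z_{ij}|$, and $w_{ij}\ge1-L\Delta$ inside $C$. Since $C$ is $\mu$-cohesive,

$$
f^w_\lambda(\alpha)-\mathbb Ef^w_\lambda(\tilde\alpha)\ge\frac1n\sum_{i<j\in C}\Big[\Big(\lambda-\frac{\lambda L\Delta n}{|C|}-\mu\Big)|z_{ij}|+\tfrac12|z_{ij}|^2\Big].
$$

The coefficient of $|z_{ij}|$ is at least $\lambda-2L\lambda\mu-\mu=0$. The left side is at most $0$, so $C$ is fused. □

For Gaussian weights, $L=\sqrt{2\gamma/e}$. When $L\lambda$ is small, a cluster present at $\lambda$ is therefore intact at all levels above $\lambda\,(1+4L\lambda+O(L^2\lambda^2))$. We do not claim that these constants are optimal.

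## 4. Results

### 4.1. Thresholds for the standard concave penalties

Let $h(z)=g(|z|)$, so that $\Lambda(\lambda)=\inf_{t>0}[\lambda g(t)/t+t/2]$.

For the truncated Lasso $g(t)=\min(t,b)$, minimizing the two branches separately gives $\Lambda(\lambda)=\min(\lambda,\sqrt{2b\lambda})$.

MCP (Zhang, 2010) has $g(t)=t-t^2/(2a)$ for $t\le a$, and $g(t)=a/2$ afterwards. The expression to minimize is $\lambda+t(1-\lambda/a)/2$ on $(0,a]$, and $\lambda a/(2t)+t/2$ beyond. Hence $\Lambda(\lambda)=\min(\lambda,\sqrt{a\lambda})$.

SCAD (Fan & Li, 2001), with $a>2$, has $g(t)=t-(t-1)_+^2/(2(a-1))$ for $t\le a$, and $g(t)=(a+1)/2$ afterwards. It lies below the truncated Lasso with $b=(a+1)/2$. It lies above MCP with parameter $a+1$, because $(t-1)^2/t^2\le(a-1)/(a+1)$ on $[1,a]$. These two bounds have the same $\Lambda$, so SCAD shares it.

*Table 1.* Sharp thresholds for three concave penalties.

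| Penalty | $\Lambda(\lambda)$ | $\lambda^*$ |
|---|---|---|
| MCP | $\min(\lambda,\sqrt{a\lambda})$ | $a$ |
| SCAD | $\min(\lambda,\sqrt{(a+1)\lambda})$ | $a+1$ |
| Truncated Lasso | $\min(\lambda,\sqrt{2b\lambda})$ | $2b$ |

Below $\lambda^*$, each of these penalties gives exactly the clusters of the $\ell_2$ clusterpath. A cluster present at a level $\lambda\ge\lambda^*$ is intact at every $\lambda'>\lambda^2/\lambda^*$, and by Theorem 3 no smaller bound works.

The split-free range extends beyond the range of convexity. The objective is non-convex whenever $t^2/2+\lambda g(t)$ is, as one sees by restricting to two clusters with fixed overall mean. This happens for SCAD when $\lambda>a-1$, and for the truncated Lasso at every $\lambda>0$.

### 4.2. A split with nine points

Take $g(t)=\min(t,1)$ and $X=(4.5,\,3.5,\,0,\dots,0)\in\mathbb R^9$. This is the construction (7) with $s=1$, $x=4$ and $\nu=4.5$. At $\lambda'=8$ we have $\tau=\Lambda(8)=4<\nu$, so every global minimizer separates the first two points.

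At $\lambda=5$, checking $|u|\le1$ and $|u|\ge1$ separately gives $\varphi_5(u;4)\ge5+\frac3{16}(u-4)^2$. With $z=u-v$, formula (7) yields

$$
\Phi_5(u,v)-\Phi_5(4,4)\ge\tfrac{37}{32}z^2+5\min(|z|,1)-4.5z .
$$

The right side is positive for $0<|z|\le1$. For $|z|>1$ it is a quadratic with negative discriminant, hence also positive. The first two points are therefore fused at $\lambda=5$ and separated at $\lambda'=8$.

## 5. Conclusions

The no-split theorem for the clusterpath is the case $\Lambda(\lambda)=\lambda$ of a law that holds for every admissible fusion penalty. A cluster formed at $\lambda$ is intact in every global minimizer at $\lambda'$ once $\Lambda(\lambda')>\lambda$, and this condition is sharp. Local minimizers can always be followed without splits. Among the radial penalties of Theorem 4, requiring a hierarchy of global minimizers leaves only one possible tree, that of the $\ell_2$ clusterpath.

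Two quantitative questions remain. When both ends of a split must be global minimizers, our sharpness proof takes $n$ large, so a better threshold may hold for fixed $n$. We also do not know the optimal constants in Theorem 5.
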